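\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Vertex Sample Complexity of Free Energy is Quadratic:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The free energy of an Ising model governs much of its large-scale behavior. How many vertices of the model must one see in order to estimate it?

Jain, Koehler and Mossel proved that a random set of $O(\log(1/\epsilon)/\epsilon^8)$ vertices gives an $\epsilon$ approximation. Their proof combines the weak regularity lemma, a sampling theorem for the cut norm, convex duality, and a separate theorem on the mean-field approximation. We give a short, self-contained proof that needs none of these. Its main step is an inequality for convex functions of one variable, applied to each vertex in turn.

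The proof also gives more. A sample of $q$ out of $n$ vertices estimates the free energy with expected error at most $50n\|J\|_F/\sqrt q$, where $J$ is the interaction matrix. Thus $O(1/\epsilon^2)$ vertices suffice, and this rate is sharp. The same rate holds for Markov random fields of every order.
\end{abstract}

\section{Introduction}

Estimating partition functions is a basic task in statistical physics and in inference. Let $J$ be a real symmetric $n\times n$ matrix with zero diagonal. The \emph{Ising model} with interaction matrix $J$ gives each $x\in\{\pm1\}^n$ the probability
\[
P(x)=\frac1Z\exp(x^TJx),\qquad Z=\sum_{x\in\{\pm1\}^n}\exp(x^TJx).
\]
Here $Z$ is the \emph{partition function}, and $\F:=\log Z$ is the \emph{free energy}. Derivatives of $\F$ give the correlations of the model, and its growth when $J$ is scaled up gives $\max_x x^TJx$. In particular, computing $\F$ is at least as hard as MAX-CUT.

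For dense models, a rough estimate of $\F$ can nevertheless be read off from a few random vertices. The graph limit theory of Borgs, Chayes, Lov\'asz, S\'os and Vesztergombi \cite{BCLSV} gives this with a sample whose size is exponential in $1/\epsilon^2$. Jain, Koehler and Mossel \cite{JKM} showed that polynomial size is enough. The purpose of this paper is to give an elementary proof of their theorem.

\subsection{Sampling the free energy: main results}

Let $1\le q\le n$, and let $Q$ be a uniformly random $q$-element subset of $[n]$. Write $\F_Q$ for the free energy of the Ising model on $Q$ with interactions $(\frac nqJ_{ij})_{i,j\in Q}$. Put $\|J\|_F=(\sum_{i,j}J_{ij}^2)^{1/2}$ and $\|\vec J\|_\infty=\max_{i,j}|J_{ij}|$. The main theorem of \cite{JKM} is the following.\footnote{The condition $\epsilon\le1$ is implicit in \cite{JKM}: for $\epsilon>1$ and $J=0$ the right-hand side is negative.}

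\begin{theorem}[\cite{JKM}]\label{thm:jkm}
Let $0<\epsilon\le1$, $\omega=\log(1/\epsilon)/\epsilon^8$ and $q\ge128000\,\omega$. With probability at least $19/20$,
\[
\Big|\F-\frac nq\F_Q\Big|\le4000\,\epsilon n\big(\|J\|_F+\epsilon n\|\vec J\|_\infty+\omega/q\big).
\]
\end{theorem}

We prove it in a stronger form.

\begin{theorem}\label{thm:main}
For every Ising model $J$ and every $1\le q\le n$,
\[
\E\Big|\F-\frac nq\F_Q\Big|\le\frac{50\,n\|J\|_F}{\sqrt q}.
\]
\end{theorem}

By Markov's inequality, the conclusion of Theorem~\ref{thm:jkm} then holds as soon as $q\ge1/(16\epsilon^2)$, and without its last two error terms.

The argument also covers external fields and interactions of higher order. A \emph{Markov random field of order $r$} is given by a multilinear polynomial $J(x)=\sum_{\alpha\subseteq[n]}J_\alpha x^\alpha$ of degree $r$, where $x^\alpha=\prod_{i\in\alpha}x_i$. Its free energy is $\F=\log\sum_{x\in\{\pm1\}^n}e^{J(x)}$. As in \cite{JKM}, let $\F_Q$ be the free energy of $\sum_{\alpha\subseteq Q}(n/q)^{|\alpha|-1}J_\alpha x^\alpha$ on $\{\pm1\}^Q$, and let $\|J_{=d}\|_F^2=\sum_{|\alpha|=d}J_\alpha^2$.

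\begin{theorem}\label{thm:mrf}
For every Markov random field $J$ of order $r$ and every $1\le q\le n$,
\[
\E\Big|\F-\frac nq\F_Q\Big|\le\frac{52}{\sqrt q}\sum_{d=1}^rn^{d/2}\|J_{=d}\|_F .
\]
\end{theorem}

This likewise implies the higher-order theorem of \cite{JKM}, which asks for a sample of size $10^6r^7\log(1/\epsilon)/\epsilon^8$.

\subsection{Examples}

\begin{example}[Graphs of growing degree]
Take a graph with $M=\Theta(n^{2-2\delta})$ edges, and give every edge the weight $\beta n/M$ for a fixed $\beta$. Then $\|J\|_F=O(n^\delta)$. Theorem~\ref{thm:main} estimates $\F/n$ to any fixed accuracy from $O(n^{2\delta})$ vertices, where \cite{JKM} uses $\Theta(n^{8\delta}\log n)$.
\end{example}

\begin{example}[The rate is sharp]
Let $A\subseteq[n]$ have size $n/2$. Set $J_{ij}=\beta/n$ for distinct $i,j\in A$, and $J_{ij}=0$ otherwise, so that $\|J\|_F\le\beta/2$. With $K=|Q\cap A|$,
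\[
\lim_{\beta\to\infty}\frac1{\beta n}\Big(\frac nq\F_Q-\F\Big)=\frac{K(K-1)}{q^2}-\frac14+\frac1{2n}.
\]
As $n\to\infty$, the law of $K$ tends to $\mathrm{Bin}(q,1/2)$. Under this law, $\sqrt q\,\big(K(K-1)/q^2-1/4\big)$ tends in distribution to $N(0,1/4)$ as $q\to\infty$. So Theorem~\ref{thm:main} is tight up to its constant.
\end{example}

\subsection{The mean-field approximation}

For $t\in[-1,1]$, let
\[
I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)\ \ge\ 0.
\]
This is the relative entropy of a random sign of mean $t$ with respect to a uniform sign. For a vector $m$, put $I(m)=\sum_iI(m_i)$. The \emph{variational free energy}, or mean-field approximation to $\F$, is
\[
\F^*:=n\log2+\max_{m\in[-1,1]^n}\big[m^TJm-I(m)\big].
\]

The proof in \cite{JKM} compares $\F^*$ with the variational free energy of the sample. It then applies a bound on the mean-field error, imported from \cite{JKMmf}, to both models. We instead compare $\F^*$ directly with the true free energy of the sample.

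\begin{theorem}\label{thm:var}
For every Ising model $J$ and every $1\le q\le n$,
\[
\E\Big|\F^*-\frac nq\F_Q\Big|\le\frac{25\,n\|J\|_F}{\sqrt q}.
\]
\end{theorem}

No separate mean-field theorem is needed, because the case $q=n$ is one: it says that $|\F-\F^*|\le25\sqrt n\|J\|_F$. Up to the constant, this case is due to Augeri \cite{Augeri}, who used transportation inequalities. Earlier bounds appear in \cite{BM,JKMmf,JKR}.

\subsection{Connection to sampling for MAX-CUT}

At zero temperature the question has a long history. Alon, de la Vega, Kannan and Karpinski \cite{AFKK} estimated MAX-CUT within $\epsilon n^2$ from $O(\epsilon^{-4}\log(1/\epsilon))$ vertices, and their method is the starting point of \cite{JKM}. The logarithm was removed in \cite{RV,MS}.

Three papers of 2026 reached the optimal size $O(\epsilon^{-2})$. He \cite{He} uses spectral truncation together with the cut norm estimate of \cite{RV}. Bender and Krauthgamer \cite{BK} use the minimax theorem, symmetrization and the contraction principle. Bei and Wu \cite{BW} treat multilinear objectives of any fixed degree, with an error in Frobenius norm, by comparing support functions and then using vector contraction and repeated halving of the sample.

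These three papers concern maxima rather than free energies, and the rate $q^{-1/2}$ for maxima is theirs. For MAX-CUT it can be recovered from Theorem~\ref{thm:main}. If $A$ is the adjacency matrix of a graph, its maximum cut is $\frac14(\max_xx^TAx+\max_xx^T(-A)x)$. Taking $J=\pm\beta A$ and letting $\beta\to\infty$ bounds the expected error of the rescaled sample by $25n^2/\sqrt q$.

\subsection{Overview of the techniques}

The difficulty is that the spins of the sample adapt to the sample, so $\frac nq\F_Q$ could be too large. The proofs in \cite{AFKK,JKM,He,BK,BW} control this by a uniform deviation bound over a family of auxiliary linear or convex problems. We avoid such a bound by treating one vertex at a time.

Keep each vertex independently with probability $p=q/n$. After rescaling, a kept vertex has spin $\pm1/p$ and a discarded vertex has spin $0$. However the sign is biased, this spin has a mean $m\in[-1,1]$. Inside a convex function, we may replace it by $m+\xi$, where $\xi$ is centered noise whose law \emph{does not depend on $m$}. This turns the sum over that spin into a maximum over $m$. Both operations preserve convexity in each of the other spins, so the step can be repeated (Lemma~\ref{lem:comparison}).

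After $n$ steps, the sampling and the partition function are both gone. What remains is the maximum that defines $\F^*$, with the energy evaluated at $m+\xi$, and Cauchy--Schwarz bounds the effect of $\xi$. Applying the lemma to the positive part of the energy also controls the fluctuations, so no concentration inequality is needed (Proposition~\ref{prop:independent}).

The devices in the proof are classical. The replacement step is symmetrization by an independent copy \cite{LT}. The induction is the usual tensorization of infimum-convolution inequalities, which goes back to Maurey \cite{Maurey}. Hazan and Jaakkola \cite{HJ} bound $\log Z$ by a randomly perturbed maximum in a similar coordinatewise way. For $p=1$, Lemma~\ref{lem:comparison} is a hypercube analogue of a Gaussian inequality used by Augeri \cite[(23)]{Augeri}. Absorbing the sampling weights into the spins, and coupling independent samples with samples of fixed size, both appear in \cite{BW}. Our contribution is the observation that a single inequality of this kind handles the sampling, the mean-field error and the fluctuations together.

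\section{Preliminaries}

Throughout, $\E_x$ is the average over a uniform sign vector $x$, and $t_+=\max(t,0)$. We use the Gibbs variational principle in the following form.

\begin{lemma}\label{lem:gibbs}
Let $u:\{\pm1\}^k\to\R$, and let $X$ be a vector of independent signs with mean $m\in[-1,1]^k$. Then
\[
\log\E_xe^{u(x)}\ge\E u(X)-I(m).
\]
If $k=1$, equality holds for some $m$.
\end{lemma}

\begin{proof}
The left side minus the right side is the relative entropy of the law of $X$ with respect to the law proportional to $e^u$. It is therefore nonnegative. When $k=1$, we can choose $m$ so that the two laws agree.
\end{proof}

\begin{defn}
Fix $p\in(0,1]$. For $A\subseteq[n]$, let $x_A$ be $x$ with the coordinates outside $A$ set to zero. For $g:\R^n\to\R$, define
\[
\Phi_A(g):=\frac1p\log\E_x\exp\big(p\,g(x_A/p)\big).
\]
\end{defn}

The map $g\mapsto\Phi_A(g)$ is nondecreasing, and it is convex by H\"older's inequality. It satisfies $\Phi_A(0)=0$ and $\Phi_A(g+c)=\Phi_A(g)+c$ for constants $c$. When $p=q/n$ and $f(z)=z^TJz$, the definitions give
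\begin{equation}\label{eq:normalization}
\frac nq\F_Q=n\log2+\Phi_Q(f).
\end{equation}

\section{Sample complexity for independent sampling}

In this section $p\in(0,1]$ is arbitrary, and $S\subseteq[n]$ contains each vertex independently with probability $p$. Let $w$ equal $1/p$ with probability $p$, and $0$ otherwise. Let $w'$ be an independent copy of $w$, and let $\sigma$ be an independent uniform sign. The \emph{noise} $\xi\in\R^n$ has independent coordinates, each distributed as $\sigma(w+w')$. Thus
\begin{equation}\label{eq:noise}
\E\xi_i=0,\qquad v:=\E\xi_i^2=\frac2p+2\le\frac4p .
\end{equation}
Call a function \emph{separately convex} if it is convex in each coordinate when the others are fixed.

\begin{lemma}\label{lem:comparison}
For every separately convex $g:\R^n\to\R$,
\[
\E\,\Phi_S(g)\le\E\sup_{m\in[-1,1]^n}\big[g(m+\xi)-I(m)\big].
\]
\end{lemma}

\begin{proof}
First let $n=1$. By the equality case of Lemma~\ref{lem:gibbs}, there is a random sign $X$, independent of $w$ and with some mean $m$, such that
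\begin{align*}
\E\,\Phi_S(g)&=(1-p)g(0)+\log\E_xe^{p\,g(x/p)}\\
&=(1-p)g(0)+p\,\E g(X/p)-I(m)\ =\ \E g(wX)-I(m).
\end{align*}
Let $Y=wX$, and let $Y'=w'X'$ be an independent copy. Then
\[
\E g(Y)\le\E g(m+Y-Y')=\E g\big(m+\sigma|Y-Y'|\big)\le\E g\big(m+\sigma(w+w')\big).
\]
The first step is Jensen's inequality, since $\E Y'=m$. The second holds because $Y-Y'$ is symmetric. The third holds because $|Y-Y'|\le w+w'$, and the even convex function $t\mapsto g(m+t)+g(m-t)$ is nondecreasing for $t\ge0$. This proves the case $n=1$.

For $n>1$ we use induction. Let $T=S\cap[n-1]$, and for $s,t\in\R$ and $y\in\R^{n-1}$ put
\[
G(t)=\Phi_T\big(g(\cdot,t)\big),\qquad h_s(y)=\max_{a\in[-1,1]}\big[g(y,a+s)-I(a)\big].
\]
The function $G$ is convex, since $\Phi_T$ is nondecreasing and convex. Each $h_s$ is separately convex, being a maximum of such functions. Averaging over $x_n$ last shows that $\Phi_S(g)$ is the one-variable $\Phi$, in coordinate $n$, applied to $G$. So the case $n=1$ and the monotonicity of $\Phi_T$ give
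\[
\E\big[\Phi_S(g)\mid T\big]\le\E_{\xi_n}\sup_{a\in[-1,1]}\Phi_T\big(g(\cdot,a+\xi_n)-I(a)\big)\le\E_{\xi_n}\Phi_T(h_{\xi_n}).
\]
Now average over $T$, and apply the induction hypothesis to $h_{\xi_n}$ for each fixed value of $\xi_n$.
\end{proof}

\begin{proposition}\label{prop:independent}
Let $f$ be a multilinear polynomial on $\R^n$, and put
\[
\phi=\max_{m\in[-1,1]^n}\big[f(m)-I(m)\big],\qquad\Delta=\E\max_{m\in[-1,1]^n}\big|f(m+\xi)-f(m)\big|.
\]
Then $\E|\Phi_S(f)-\phi|\le2\Delta$.
\end{proposition}

\begin{proof}
Subtracting a constant from $f$, we may assume that $\phi=0$. Then $f\le I$ on $[-1,1]^n$. Since also $I\ge0$, every $m\in[-1,1]^n$ satisfies
\[
f_+(m+\xi)\le I(m)+|f(m+\xi)-f(m)|.
\]
The function $f_+$ is separately convex, so monotonicity and Lemma~\ref{lem:comparison} give
\[
\E\big(\Phi_S(f)\big)_+\le\E\,\Phi_S(f_+)\le\Delta.
\]

Next, let $m$ attain $\phi$, and let $X$ be a vector of independent signs with mean $m$, independent of $S$. The vector $X_S/p$ also has independent coordinates and mean $m$. By Lemma~\ref{lem:gibbs} on $\{\pm1\}^S$ and multilinearity,
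\[
\E\,\Phi_S(f)\ge\E\Big[f(X_S/p)-\frac1p\sum_{i\in S}I(m_i)\Big]=f(m)-I(m)=0.
\]
The two bounds give the claim, because $|t|=2t_+-t$.
\end{proof}

\section{Proof of Theorem~\ref{thm:var}}\label{sec:var}

We may assume that $n\ge2$, since otherwise $J=0$. Take $p=q/n$ and $f(z)=z^TJz$, which is multilinear because $J$ has zero diagonal. Write $\eta=n\|J\|_F/\sqrt q$. By \eqref{eq:normalization}, we must show that $\E|\Phi_Q(f)-\phi|\le25\eta$.

\paragraph{The noise.}
For $m\in[-1,1]^n$,
\[
|f(m+\xi)-f(m)|=|2m^TJ\xi+\xi^TJ\xi|\le2\sqrt n\,\|J\xi\|_2+|\xi^TJ\xi|.
\]
The $\xi_i$ are independent and centered, so $\E\|J\xi\|_2^2=v\|J\|_F^2$ and $\E(\xi^TJ\xi)^2=2v^2\|J\|_F^2$. Since $v\le4n/q$ by \eqref{eq:noise}, we get $\Delta\le(2\sqrt{nv}+\sqrt2\,v)\|J\|_F\le10\eta$. Proposition~\ref{prop:independent} gives
\begin{equation}\label{eq:independent}
\E|\Phi_S(f)-\phi|\le20\eta.
\end{equation}

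\paragraph{The sample size.}
Order $[n]$ uniformly at random, and draw $N\sim\mathrm{Bin}(n,p)$ independently. Let $Q$ be the first $q$ vertices and $S$ the first $N$. Both sets have the required laws, and
\[
|\Phi_S(f)-\Phi_Q(f)|\le\max_{x\in\{\pm1\}^n}|f(x_S/p)-f(x_Q/p)|\le\frac1{p^2}\sum_{(i,j)\in S^2\triangle Q^2}|J_{ij}|.
\]
Given $N$, the number of off-diagonal terms in this sum is
\[
|N(N-1)-q(q-1)|\le2q|N-q|+(N-q)^2 .
\]
Its expectation is at most $3q^{3/2}$, because $\E(N-q)^2\le q$. Indexed by positions in the ordering, each term is the absolute value of a uniformly random off-diagonal entry of $J$. Its mean is therefore at most $\|J\|_F/\sqrt{n(n-1)}\le\sqrt2\,\|J\|_F/n$. Hence
\begin{equation}\label{eq:coupling}
\E|\Phi_S(f)-\Phi_Q(f)|\le\frac{n^2}{q^2}\cdot3q^{3/2}\cdot\frac{\sqrt2\,\|J\|_F}n\le5\eta.
\end{equation}
Adding \eqref{eq:independent} and \eqref{eq:coupling} proves the theorem. \qed

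\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:jkm}}

Apply Theorem~\ref{thm:var} with sample sizes $n$ and $q$. This gives
\[
\E\Big|\F-\frac nq\F_Q\Big|\le|\F-\F^*|+\E\Big|\F^*-\frac nq\F_Q\Big|\le25\,n\|J\|_F\Big(\frac1{\sqrt n}+\frac1{\sqrt q}\Big),
\]
and Theorem~\ref{thm:main} follows since $q\le n$.

By Markov's inequality, $|\F-\frac nq\F_Q|\le1000\,n\|J\|_F/\sqrt q$ with probability at least $19/20$. Under the hypotheses of Theorem~\ref{thm:jkm} we have $1/\sqrt q\le4\epsilon$. Indeed, this is trivial for $\epsilon\ge1/4$, and for $\epsilon<1/4$ we have $q\ge\omega\ge\epsilon^{-2}$. So the error is at most $4000\,\epsilon n\|J\|_F$, which proves Theorem~\ref{thm:jkm}. \qed

\section{Proof of Theorem~\ref{thm:mrf}}

Take $p=q/n$ and $f=J$. Identity \eqref{eq:normalization} and Proposition~\ref{prop:independent} apply unchanged, so only the two estimates of Section~\ref{sec:var} have to be redone. The constant term of $J$ cancels in $\F-\frac nq\F_Q$, and we take it to be zero. Put $B_d=n^{d/2}\|J_{=d}\|_F$ and $B=\sum_{d=1}^rB_d$. We will use
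\begin{equation}\label{eq:basic}
\sum_{|\alpha|=d}|J_\alpha|\le\frac{B_d}{\sqrt{d!}},\qquad\Pr[\alpha\subseteq Q]\le p^{|\alpha|}=\Pr[\alpha\subseteq S].
\end{equation}
These bounds give $\E|\Phi_Q(J)|\le B$ and $|\F-n\log2|\le B$, which settles the case $q<32$. From now on let $q\ge32$.

\paragraph{The noise.}
Expanding each monomial gives
\[
J(m+\xi)-J(m)=\sum_{d=1}^r\sum_{k=1}^d\sum_{|\gamma|=d-k}m^\gamma\,T_{d,\gamma},\qquad T_{d,\gamma}=\sum_{\alpha\supseteq\gamma,\ |\alpha|=d}J_\alpha\,\xi^{\alpha\setminus\gamma}.
\]
Distinct multilinear monomials in $\xi$ are orthogonal, so $\sum_{|\gamma|=d-k}\E T_{d,\gamma}^2=\binom dkv^k\|J_{=d}\|_F^2$. Also $\binom n{d-k}\binom dk\le2^dn^{d-k}/(d-k)!\le2^{k+1}n^{d-k}$. By Cauchy--Schwarz and $v\le4n/q$,
\[
\Delta\le\sum_{d=1}^r\sum_{k=1}^d\bigg(\binom n{d-k}\binom dkv^k\bigg)^{1/2}\|J_{=d}\|_F\le\sqrt2\,B\sum_{k\ge1}\Big(\frac8q\Big)^{k/2}\le\frac{8B}{\sqrt q}.
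\]

\paragraph{The sample size.}
Couple $S$ and $Q$ as before, and fix $\alpha$ of size $d\ge1$. Given $S$, each vertex of $S$ lies outside $Q$ with probability $(N-q)_+/N\le(N-q)_+/q$. Conditioned on $\alpha\subseteq S$, the size $N$ has law $d+\mathrm{Bin}(n-d,p)$, so $(N-q)_+$ has mean at most $d+\sqrt q\le(d+1)\sqrt q$. A union bound over the vertices of $\alpha$ gives
\[
\Pr[\alpha\subseteq S,\ \alpha\not\subseteq Q]\le p^d\,\frac{d(d+1)}{\sqrt q}.
\]
By \eqref{eq:basic}, the probability with $S$ and $Q$ exchanged is no larger. Only monomials contained in exactly one of the two sets contribute to $J(x_S/p)-J(x_Q/p)$. Since $d(d+1)\le5\sqrt{d!}$ for all $d\ge1$,
\[
\E|\Phi_S(J)-\Phi_Q(J)|\le\sum_{d=1}^r\frac{2d(d+1)}{\sqrt q}\sum_{|\alpha|=d}|J_\alpha|\le\frac{10B}{\sqrt q}.
\]

Together with Proposition~\ref{prop:independent}, the two estimates give $\E|\Phi_Q(J)-\phi|\le26B/\sqrt q$. The number $\phi$ does not depend on $q$. Using this bound with sample sizes $q$ and $n$, and then \eqref{eq:normalization}, proves the theorem. \qed

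\end{document}
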